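# Optimal stopping of Brownian motion under a crash budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal stopping of a Brownian motion with ambiguous drift when the market may also push the process down, observably and in any number of steps, by a bounded total amount. The reward is any continuous nonnegative function satisfying a growth condition, and the decision maker may stop at every price passed during a crash. We show that the value is the infimum of the starting heights of certain plane curves, built from generalized harmonic arcs and horizontal segments. Moreover, there is a saddle point in which the accumulated crash is a deterministic function of the running maximum of the uncrashed process. If the prices passed during a crash are not available, the value and this worst-case scenario are unchanged for quasi-convex rewards, but not in general. For straddles, strangles and related rewards we solve the problem by one integration.

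## 1 Introduction

A decision maker who distrusts her model may evaluate each strategy in the least favourable scenario. Two kinds of scenarios have received particular attention: perturbations of the drift of bounded size [CE02, CR13], and crashes of bounded height at unknown times [KW02].

Christensen [Chr13] treats both for optimal stopping of one-dimensional diffusions. Under drift ambiguity the value is the lower envelope of the majorants of the reward in a two-parameter family, whatever the shape of the reward. This extends the classical construction in [DY69] and has been developed further in [AC19] and [KM23]. The crash model of [Chr13] has a single crash and a non-decreasing reward, and it is reduced to a Dynkin game.

For a non-decreasing reward, however, nothing is worse than a full crash at once. The holder of a straddle is in a different position. A crash devalues her call but makes her put more valuable, so the market has to choose its moment, and it may prefer several small crashes to a large one. We therefore ask: *what is the worst way to spend a crash of given total height, and is there still a geometric solution for rewards of arbitrary shape?*

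This is a game between a stopper and a singular controller with finite fuel. For games with classical controls see [KS01]. Singular controllers who pay a cost appear in [HSZ15], where particular payoffs are treated explicitly, and in [BD24], where a saddle point is constructed under monotonicity and convexity assumptions. Finite fuel combined with stopping is studied for a single agent with quadratic costs in [KOWZ00] and [MR24]. To our knowledge, the game with finite fuel and a reward of arbitrary shape has not been solved.

The aim of this article is to solve it for Brownian motion with drift, which covers the Bachelier and Black–Scholes models. Drift ambiguity may be present at the same time. Our arguments use translation invariance, and we make no claim for other diffusions.

The article is organized as follows. In Section 2 we consider continuous rewards satisfying a growth condition, and we allow stopping at every price passed during a crash. We reduce the game to a deterministic problem for curves in the plane and show that the market loses nothing by crashing only at record highs of the uncrashed price. We then discuss crashes with price gaps. In Section 3 the reward is the maximum of a decreasing and an increasing log-concave function. Here we find the value, the exercise rule and a continuous worst-case scenario explicitly. For a positive budget and a start in the continuation region, restricting the market to $n$ crashes raises the value by an amount of exact order $1/n$.

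## 2 Optimal stopping under a crash budget

### 2.1 The model

Let $Y$ be the coordinate process on $C[0,\infty)$ and $S_t=\max_{s\le t}Y_s$. Fix $\mu\in\mathbb R$, $\kappa\ge0$ and $r>0$. The set $\mathcal P_x$ of priors consists of the laws under which
$$Y_0=x,\qquad dY_t=(\mu+\theta_t)\,dt+dW_t,$$
where $W$ is a Brownian motion and $\theta$ is progressively measurable with $|\theta|\le\kappa$.

A *crash scenario* with budget $b\ge0$ is an adapted, right-continuous, non-decreasing process $A$ with values in $[0,b]$. We put $A_{0-}=0$ and $X=Y-A$. If the price is $e^{\sigma X}$, a single jump of $A$ is a proportional crash as in [Chr13].

The reward $g:\mathbb R\to[0,\infty)$ is continuous and not identically zero. Stopping at time $t$ pays
$$G^A_t=\max\{g(z):X_t\le z\le X_{t-}\}.$$
A crash is thus treated as a very fast slide during which orders are still executed. Subsection 2.5 deals with the other convention.

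Crashes are observable, so a *strategy* $\tau$ is a stopping time for the right-continuous filtration on the path space of $(Y,A)$. We want to find
$$v(x,b)=\sup_\tau\inf_{A,\,P\in\mathcal P_x}J(\tau,A,P),\qquad J(\tau,A,P)=\mathbb E^P\big(e^{-r\tau}G^A_\tau 1_{\{\tau<\infty\}}\big).$$

### 2.2 Generalized harmonic functions and chains

By a *solution* we mean a $C^2$ solution on $\mathbb R$ of
$$\tfrac12f''+\mu f'-\kappa|f'|=rf. \tag{1}$$
Translates and positive multiples of solutions are solutions. For $c\in\mathbb R$ let $h_c=h_0(\cdot-c)$ be the solution with $h_c(c)=1$ and $h_c'(c)=0$. Put $h_{-\infty}(x)=e^{\alpha x}$ and $h_\infty(x)=e^{\beta x}$, where $\beta<0<\alpha$ satisfy
$$\tfrac12\alpha^2+(\mu-\kappa)\alpha=r,\qquad \tfrac12\beta^2+(\mu+\kappa)\beta=r.$$
Then $\mathcal H=\{\lambda h_c:\lambda>0,\ c\in[-\infty,\infty]\}$ is the family introduced in [Chr13], where it is shown that
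$$v(x,0)=\inf\{f(x):f\in\mathcal H,\ f\ge g\}. \tag{2}$$
Throughout the article we assume that
$$g(x)/h_0(x)\to0\qquad\text{as }|x|\to\infty. \tag{3}$$

**Lemma 2.1.**

(i) If two different solutions meet, their difference is strictly monotone. Any two points with different abscissae lie on the graph of a solution.

(ii) The function $q=h_0'/h_0$ is a $C^1$ bijection from $\mathbb R$ onto $(\beta,\alpha)$ with $q'>0$ and $q(0)=0$. In particular, $\beta\le f'/f\le\alpha$ for $f\in\mathcal H$.

(iii) The positive solutions are the elements of $\mathcal H$. Every other solution that takes a positive value is strictly monotone.

*Proof.* (i) The difference $D$ satisfies $\frac12D''+\pi D'=rD$ with a bounded measurable function $\pi$. At a zero of $D$ we have $D'\ne0$, by uniqueness for the initial value problem. The identity $(e^{2\int\pi}D')'=2re^{2\int\pi}D$ then shows that $D'$ never vanishes.

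Let $f_p$ be the solution with a given value at $x_1$ and slope $p$ there. As $p\to\pm\infty$, $f_p/|p|$ converges to a strictly monotone solution vanishing at $x_1$. For $x_2\neq x_1$, the value $f_p(x_2)$ therefore tends to opposite infinities, and so it takes every real value.

(ii) We have $q'=2r-q^2-2\mu q+2\kappa|q|$. The right side is positive for $q\in(\beta,\alpha)$ and vanishes at both endpoints.

(iii) A positive solution with a critical point $c$ is a multiple of $h_c$. One without critical points solves a linear equation and is a multiple of $h_{\pm\infty}$. A nontrivial solution with a zero is strictly monotone by (i). ∎

We now define the objects that replace the majorants in (2). A *chain* is a continuous curve in $\{(z,\eta):\eta\ge g(z),\ \eta>0\}$ consisting of finitely many pieces of the following two kinds.

* An *arc* is the graph of some $f\in\mathcal H$ over $[z,z']$, traversed from left to right, where $f\ge g$ on the whole half-line $(-\infty,z']$.
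* A *crash* is a horizontal segment, traversed from right to left.

The last piece must be an arc with $z'=\infty$. Chains with a single piece correspond to the majorants in (2). In general an arc need not dominate $g$ far to the right, because a crash intervenes before the price gets there.

A point $(z,\eta)$ on a chain has *position* $z$ and *height* $\eta$. Its *cost* $a$ is the total length of the crashes traversed so far, and its *level* is $z+a$. The level is constant along crashes and increases along arcs. It corresponds to the uncrashed price. Define
$$u(x,b)=\inf\{\lambda:\text{some chain of total cost at most $b$ starts in }(x,\lambda)\}.$$
Tails of chains are chains, and multiplying all heights by a factor at least one gives a chain of the same cost. Hence, from a point on or vertically above a chain, we can continue with a scaled tail. We call this *joining* the chain.

**Lemma 2.2.**

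(i) Let $x_0<x_1<m\le\infty$, and let $k$ be a solution that decreases on $(-\infty,m)$ and satisfies $k(x_0)<g(x_0)$. A chain starting in $(x_1,\lambda)$ with $\lambda\le k(x_1)$ stays in $\{z>x_0,\ \eta\le k(z)\}$ until its position reaches $m$.

(ii) If a chain starts in $(x_1,\lambda)$, then $\lambda h_\infty(\cdot-x_1)\ge g$ on $(-\infty,x_1]$.

*Proof.* (i) A crash starting in this set has height less than $g(x_0)$, so it cannot reach $x_0$. It stays below $k$ because $k$ decreases. An arc $f$ starting in the set at position $z$ satisfies $f(x_0)>k(x_0)$ and $f(z)\le k(z)$. By Lemma 2.1 (i), $f\le k$ on $[z,\infty)$.

(ii) Otherwise (i) applies with $k=\lambda h_\infty(\cdot-x_1)$ and $m=\infty$. The last arc $f$ then satisfies $f(x_0)>k(x_0)$ and $f(z)\le k(z)$ for some $z>x_0$. This is impossible, since $f/k$ is non-decreasing by Lemma 2.1 (ii). ∎

The next lemma is the main step. The market could wait until the price leaves an interval and then follow a different plan at each end. The lemma merges two such plans into one chain.

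**Lemma 2.3.** Let $x_1<x_2$ and let $\ell$ be a solution with $\ell\ge g$ on $[x_1,x_2]$. If $\ell(x_i)>0$ and $\ell(x_i)\ge u(x_i,b)$ for $i=1,2$, then $\ell\ge u(\cdot,b)$ on $[x_1,x_2]$.

*Proof.* After multiplying $\ell$ by a factor slightly larger than one, we may assume that a chain $\gamma_i$ of cost at most $b$ starts in $(x_i,\ell(x_i))$. Fix $x\in(x_1,x_2)$.

*Case 1: $\ell\ge g$ on $(-\infty,x_2]$.* If $\ell\in\mathcal H$, follow $\ell$ from $x$ to $x_2$ and then follow $\gamma_2$. Otherwise $\ell$ changes sign to the right of $x_2$. By Lemmas 2.2 (ii) and 2.1 (i), the function $k=\ell(x_2)h_\infty(\cdot-x_2)$ then satisfies $g\le k\le\ell$ on $(-\infty,x_2]$, and we use $k$ instead.

*Case 2: $\ell$ increases on $[x_1,\infty)$.* Write $\ell_a=\ell(\cdot+a)$ and
$$a^*=\min\{a\ge0:\ell_a\ge g\text{ on }(-\infty,x_2]\},\qquad\min\emptyset=\infty.$$
Let $\gamma_i^*$ be the part of $\gamma_i$ up to its first point of cost $a^*$, or all of $\gamma_i$ if there is no such point. We claim that
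$$\eta\le\ell(z+a)\quad\text{at each point $(z,\eta)$ of $\gamma_i^*$ with cost $a$.} \tag{4}$$

Suppose that (4) holds up to a point of cost $a$. A position $z'$ visited earlier at cost $a'\le a$ has level $z'+a'\ge x_1$, so $g(z')\le\ell(z'+a')\le\ell_a(z')$. Also $g\le\ell\le\ell_a$ on $[x_1,x_2]$. Thus
$$g\le\ell_a\quad\text{on the interval formed by $[x_1,x_2]$ and the positions visited so far.} \tag{5}$$
Crashes preserve (4). Consider an arc $f$ starting at position $z$ with cost $a<a^*$. There is $\zeta\le x_2$ with $g(\zeta)>\ell_a(\zeta)$, and (5) forces $\zeta<z$. Hence $f(\zeta)>\ell_a(\zeta)$ and $f(z)\le\ell_a(z)$, which gives $f\le\ell_a$ on $[z,\infty)$. This proves (4) by induction over the pieces.

Now follow $\gamma_1^*$ until its level equals $x$ or it ends, whichever happens first. Let $z$ and $a$ be the position and cost at that point, so that $z\le x-a$. By (4), all heights so far are at most $\ell(x)$. The visited positions together with $[x_1,x]$ cover $[x-a,x]$. Therefore $g\le\ell(x)$ on $[x-a,x]$, and we may begin a new chain with the crash from $(x,\ell(x))$ to $(x-a,\ell(x))$.

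If $z=x-a$, we join $\gamma_1$ and are done. Otherwise $a=a^*\le b$. The solution $\ell_{a^*}$ is then nonnegative on $(-\infty,x_2]$ and increasing afterwards, so it belongs to $\mathcal H$. Let $z_2\ge x_2-a^*$ be the last position of $\gamma_2^*$, with $z_2=\infty$ if $\gamma_2$ never reaches cost $a^*$. By (5) and the definition of $a^*$, we have $\ell_{a^*}\ge g$ on $(-\infty,z_2]$. We continue with the arc $\ell_{a^*}$ from $x-a^*$ to $z_2$.

If $z_2=\infty$, the chain is complete and has cost $a^*$. Otherwise (4) allows us to join $\gamma_2$, and the total cost is that of $\gamma_2$.

*Case 3: neither of the above.* Then $g(x_0)>\ell(x_0)$ for some $x_0<x_1$. By Lemma 2.1 there is $m\in(x_1,\infty]$ such that $\ell$ decreases before $m$ and increases after $m$. By Lemma 2.2 (i), $\gamma_1$ reaches the position $m\wedge x$ at a height at most $\ell(m\wedge x)$. If $m\ge x$, we join $\gamma_1$ there. If $m<x$, we replace $x_1$ by $m$ and $\gamma_1$ by its scaled tail, and apply Case 2. ∎

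### 2.3 The value function

Write $L_\theta f=\frac12f''+(\mu+\theta)f'-rf$.

**Lemma 2.4.**

(i) We have $u\ge g$, and for $0\le\delta\le b$,
$$u(x,b)\le\max\Big\{u(x-\delta,b-\delta),\ \max_{[x-\delta,x]}g\Big\}.$$

(ii) Each $x$ lies in a closed interval $I$, possibly unbounded or a single point, such that $u$ is bounded on $I\times[0,\infty)$ and $u(\cdot,b)=g$ at the finite endpoints of $I$ for every $b$.

(iii) The function $u(\cdot,b)$ is continuous. On $\{u(\cdot,b)>g\}$ it satisfies $L_\theta u(\cdot,b)\ge0$ in the sense of distributions for each constant $\theta\in[-\kappa,\kappa]$.

*Proof.* (i) Chains lie above the graph of $g$. For the second inequality, put a crash in front of a chain starting at position $x-\delta$.

(ii) By (3), for $c\in\mathbb R$ the maximum $\lambda(c)$ of $g/h_c$ is attained at some point $z_c$. Then $u(\cdot,b)\le\lambda(c)h_c$ and $u(z_c,b)=g(z_c)$. In particular, $u$ is locally bounded in $x$, uniformly in $b$.

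If some $z_c\ge x$, we take it as the right endpoint of $I$. Otherwise, for every $c\ge x$,
$$u(c,b)\le\lambda(c)=\frac{g(z_c)}{h_c(z_c)}\le\frac{g(z_c)}{h_x(z_c)}\le\lambda(x),$$
and we take $+\infty$. The left endpoint is found in the same way.

(iii) We suppress $b$. Let $\lambda>g(x)$ and choose $\delta>0$ with $g\le\lambda$ on $[x-2\delta,x+2\delta]$. Let $K$ bound $u$ there. By taking steep initial slopes, we find solutions $k_\pm$ with $k_\pm(0)=\lambda$, with $k_\pm\ge\lambda$ between $0$ and $\pm\delta$, and with $k_\pm(\pm\delta)\ge K$. If $|x'-x|\le\delta$ and $u(x')\le\lambda$, Lemma 2.3 yields
$$u(x'\pm t)\le k_\pm(\pm t),\qquad0\le t\le\delta.$$
The choice $x'=x$, $\lambda>u(x)$ gives upper semicontinuity. For lower semicontinuity take $\lambda>\liminf_{x'\to x}u(x')$, which implies $\lambda>g(x)$. Letting $x'\to x$ along points with $u(x')\le\lambda$ gives $u(x)\le\lambda$.

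Now let $g(x)<\lambda<u(x)$. Then $g\le\lambda h_x\le u$ near $x$. On any interval in this neighbourhood, the solution $\ell$ with the boundary values of $u$ lies above $\lambda h_x$, and hence above $g$. So $u\le\ell$ by Lemma 2.3. Since $L_\theta\ell\ge0$, the function $\ell$ lies below the $L_\theta$-harmonic function with the same boundary values. Thus $u$ is $L_\theta$-subharmonic near $x$, which is the assertion. ∎

Next we turn a chain into a scenario.

**Lemma 2.5.** Let a chain of cost at most $b$ start in $(x,\lambda)$. Then there are a scenario $A=\Phi(S)$ with a deterministic step function $\Phi$, a prior $P\in\mathcal P_x$, and a continuous process $M\ge G^A$ with $M_0=\lambda$ such that $e^{-rt}M_t$ is a $P$-supermartingale. In particular, $J(\tau,A,P)\le\lambda$ for all $\tau$.

*Proof.* Let $f_0,\dots,f_N$ be the arcs of positive length. Suppose that $f_i$ is traversed at cost $a_i$ and covers the levels from $s_i$ to $s_{i+1}$, where $s_0=x$ and $s_{N+1}=\infty$. Put $\Phi=a_i$ on $[s_i,s_{i+1})$ and $\Phi=0$ on $(-\infty,x)$. While $S_t\in[s_i,s_{i+1})$, let
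$$M_t=f_i(X_t),\qquad\theta_t=-\kappa\operatorname{sgn}f_i'(X_t).$$
The process $M$ is continuous because crashes are horizontal. It dominates $g(X_t)$ because $X_t\le s_{i+1}-a_i$. At a jump of $A$ it dominates $G^A_t$ because the corresponding crash lies above the graph of $g$. By (1) and Itô's formula, $e^{-rt}M_t$ is a positive local martingale under the prior given by $\theta$. ∎

**Theorem 2.6.** In the model of Subsection 2.1, let $g$ be continuous, nonnegative and satisfy (3). Let $x\in\mathbb R$ and $b\ge0$.

(i) It holds that
$$v(x,b)=\inf\{\lambda:\text{some chain of total cost at most $b$ starts in }(x,\lambda)\}.$$

(ii) There is a strategy $\tau^*$ with $J(\tau^*,A,P)\ge v(x,b)$ for all scenarios $A$ with budget $b$ and all $P\in\mathcal P_x$.

*Proof.* Lemma 2.5 gives $v\le u$. It remains to construct a strategy that guarantees $u(x,b)$. Let $I$ be as in Lemma 2.4 (ii), and let $K$ bound $u$ on $I\times[0,\infty)$.

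*Step 1: nearly optimal strategies.* For $n\ge1$ let $\varepsilon=2^{-n}$, and let $\sigma_n$ be the exit time of $Y$ from $(x-n,x+n)$. Choose a power $\delta=\delta_n$ of $1/2$, non-increasing in $n$, such that $g$ varies by at most $\varepsilon/2$ on subintervals of $[x-n-b,x+n]$ of length at most $\delta$. Put $T_j=\inf\{t:A_t\ge j\delta\}$. For $0\le j\le N=\lfloor b/\delta\rfloor$ define
$$U_j(y)=u(y-j\delta,b-j\delta),\qquad R_j(y)=g(y-j\delta),$$
$$\rho_j=\inf\{t\ge T_j:U_j(Y_t)\le R_j(Y_t)+\varepsilon\ \text{ or }\ t\ge\sigma_n\}.$$
Since $T_{N+1}=\infty$, we may set $\nu=\min\{j:\rho_j\le T_{j+1}\}$. Then $\tau_n=\rho_\nu$ is a strategy with $\tau_n\le\sigma_n$.

Fix $A$ and $P$. On $\{\nu\ge j,\ \rho_j>T_j\}$, the process $Y$ stays in a fixed compact subset of $\{U_j>R_j\}$ between the times $T_j$ and $\rho_j\wedge T_{j+1}$. By Lemma 2.4 (iii), mollifications of $U_j$ converge uniformly on this set and are subsolutions for all $L_\theta$, $|\theta|\le\kappa$. By Itô's formula, $e^{-rt}U_j(Y_t)$ is therefore a bounded $P$-submartingale between these times.

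On $\{\nu>j\}$, the point $y=Y_{T_{j+1}}$ satisfies
$$U_j(y)>R_j(y)+\varepsilon\ge\max_{[y-(j+1)\delta,\ y-j\delta]}g.$$
By Lemma 2.4 (i), the interval on the right contains no endpoint of $I$, and
$$U_j(y)\le U_{j+1}(y). \tag{6}$$
Nor can $Y-j\delta$ pass an endpoint of $I$ between $T_j$ and $\rho_j$. Hence $Y_{\tau_n}-\nu\delta\in I$ and $U_\nu(Y_{\tau_n})\le K$. Combining the submartingale inequalities with (6), we obtain
$$u(x,b)\le\mathbb E^P\big(e^{-r\tau_n}U_\nu(Y_{\tau_n})\big).$$

Since $T_\nu\le\tau_n\le T_{\nu+1}$, the interval $[A_{\tau_n-},A_{\tau_n}]$ meets $[\nu\delta,(\nu+1)\delta]$. On $\{\tau_n<\sigma_n\}$ this gives
$$G^A_{\tau_n}\ge R_\nu(Y_{\tau_n})-\varepsilon\ge U_\nu(Y_{\tau_n})-2\varepsilon. \tag{7}$$
Therefore
$$u(x,b)\le\mathbb E^P\big(e^{-r\tau_n}(G^A_{\tau_n}\wedge K)\big)+2^{1-n}+K\,\mathbb E^P(e^{-r\sigma_n}). \tag{8}$$
The last term tends to zero uniformly in $P$, because the drifts are bounded.

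*Step 2: passage to the limit.* We show that $\tau_n\le\tau_{n+1}$. Suppose that $t=\tau_{n+1}<\tau_n$, and put $y=Y_t$. Then $t<\sigma_n$, so
$$u(y-a,b-a)\le g(y-a)+2^{-n-1},$$
where $a$ is the value of $\nu\delta$ for the strategy $\tau_{n+1}$. Return to the notation for $\tau_n$ and put $j=\lfloor a/\delta_n\rfloor$. As the grids are nested, $T_j\le t\le T_{j+1}$. Lemma 2.4 (i) and the choice of $\delta_n$ give $U_j(y)\le R_j(y)+2^{-n}$. Hence $\tau_n\le t$, a contradiction.

So $\tau^*=\lim\tau_n$ is a strategy. The paths of $G^A$ are upper semicontinuous, and thus
$$\limsup_n e^{-r\tau_n}(G^A_{\tau_n}\wedge K)\le e^{-r\tau^*}G^A_{\tau^*}1_{\{\tau^*<\infty\}}.$$
The reverse Fatou lemma and (8) yield $J(\tau^*,A,P)\ge u(x,b)$. ∎

**Remark 2.7.**

1. For non-decreasing $g$ we get $v(x,b)=\max\{g(x),v(x-b,0)\}$. Lemma 2.4 (i) gives one inequality. For the other, the decision maker can stop at once, or she can use $g(X)\ge g(Y-b)$ and ignore $A$.
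2. Bounding the reward by a martingale, as in Lemma 2.5, follows [BL97] and [Chr13]. Our martingales switch between harmonic functions at new maxima, in the manner of [AY79]. Convexity with respect to a two-parameter family of curves goes back to [Bec37].

### 2.4 Worst-case scenario

The infimum over chains need not be attained, but the corresponding scenarios have a limit of the same form.

**Theorem 2.8.** Under the assumptions of Theorem 2.6, there are a deterministic, non-decreasing, right-continuous function $\Phi$ with values in $[0,b]$ and a prior $P^*\in\mathcal P_x$ such that $A^*_t=\Phi(S_t)$ satisfies
$$J(\tau,A^*,P^*)\le v(x,b)\le J(\tau^*,A,P)\qquad\text{for all }\tau,A,P.$$

*Proof.* Take chains $\gamma_n$ of cost at most $b$ starting in $(x,\lambda_n)$, where $\lambda_n\to v(x,b)$. Let $\Phi_n,P_n,M^n$ be given by Lemma 2.5. By Helly's theorem we may assume that $\Phi_n$ converges to a non-decreasing right-continuous function $\Phi$ at all continuity points of $\Phi$.

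Let $Q$ be the prior with $\theta=0$, with Brownian motion $W$. On a finite horizon, the density processes of the priors are the square-integrable martingales $D=1+\int Z\,dW$ with $|Z|\le\kappa D$. Their terminal values form a closed, bounded and convex subset of $L^2(Q)$, which is therefore weakly compact; compare [CE02, Theorem 2.1]. By a diagonal argument, we may assume that on every finite horizon the densities of $P_n$ converge weakly to that of some $P^*\in\mathcal P_x$.

We claim that, $Q$-almost surely,
$$\liminf_nM^n_t\ge G^{A^*}_t\qquad\text{for all }t. \tag{9}$$
If $\Phi$ is continuous at $S_t$, this follows from $M^n_t\ge g(Y_t-\Phi_n(S_t))$.

Almost surely, $S$ takes each of the countably many discontinuity points $s$ of $\Phi$ only at the first passage time of $s$. At that time $M^n_t=F_n(s)$, where $F_n(s)$ is the height of $\gamma_n$ at level $s$. Let $\Phi(s-)<a<\Phi(s)$. For large $n$ the chain $\gamma_n$ has a point of cost $a$, and its level $s_n$ tends to $s$. We have $F_n(s_n)\ge g(s_n-a)$, and the functions $\log F_n$ are uniformly Lipschitz by Lemma 2.1 (ii). Hence $\liminf F_n(s)\ge g(s-a)$. Taking the supremum over $a$ proves (9).

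Let $\tau$ be a bounded stopping time of $Y$ and let $K>0$. By (9), the bounded variables $\xi_n=e^{-r\tau}(M^n_\tau\wedge G^{A^*}_\tau\wedge K)$ converge in $L^2(Q)$ to $\xi=e^{-r\tau}(G^{A^*}_\tau\wedge K)$. Thus
$$\mathbb E^{P^*}\xi=\lim_n\mathbb E^{P_n}\xi_n\le\lim_n\lambda_n=v(x,b).$$
Against $A^*$, every strategy $\tau$ becomes a stopping time of $Y$. Apply the last inequality to $\tau\wedge T$ and let $K,T\to\infty$. ∎

### 2.5 Crashes with price gaps

In [Chr13] the prices passed during a crash are not available. Accordingly, in the *model with gaps* the decision maker has two options at time $t$. She can stop before seeing a possible jump and receive $g(X_{t-})$, or stop after seeing it and receive $g(X_t)$.

**Proposition 2.9.**

(i) If $g$ is in addition quasi-convex, then the model with gaps has the value $v(x,b)$, and $(A^*,P^*)$ remains a worst case.

(ii) For $g(z)=(1-|z|)^+$, $\mu=\kappa=0$, $r=1/2$ and $x>b>2$, no scenario of the form $\Phi(S)$ is a worst case in the model with gaps, and the value of that model is smaller than $v(x,b)$.

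*Proof.* (i) Gaps can only lower the payoff. It therefore suffices to show that, on $\{\tau_n<\sigma_n\}$, the strategy $\tau_n$ still earns at least $R_\nu(y)-\varepsilon$ as in (7), where $y=Y_{\tau_n}$.

If $A_{\tau_n-}\ge\nu\delta$, the decision to stop does not depend on the jump at $\tau_n$, and $g(X_{\tau_n-})\ge R_\nu(y)-\varepsilon$. Otherwise $\nu\ge1$ and $T_\nu=\tau_n$. Then (6) gives
$$R_{\nu-1}(y)+\varepsilon<U_{\nu-1}(y)\le U_\nu(y)\le R_\nu(y)+\varepsilon.$$
Since $X_{\tau_n}\le y-\nu\delta$, quasi-convexity implies $g(X_{\tau_n})\ge R_\nu(y)$.

(ii) Under a scenario $\Phi(S)$, every jump ends at or above $x-b>0$. So $X$ hits $0$, and does so no later than $Y$. Stopping then yields at least $e^{-x}$. By Theorem 2.8, also $v(x,b)\ge e^{-x}$.

Suppose instead that the market waits until $Y$ falls to $1$ and then jumps by $b$. Nothing can be earned before the jump. As $g(z)\le e^z$, no strategy earns more than $e^{-(x-1)}e^{1-b}$, which is less than $e^{-x}$. ∎

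## 3 Explicit solution for rewards of straddle type

We call $g$ *of straddle type* if it satisfies (3) and $g=\max(g_1,g_2)$, where

* $g_1$ and $g_2$ are nonnegative, continuous, log-concave and not identically zero;
* $g_1$ is non-increasing and $g_2$ is non-decreasing, each strictly so where it is positive.

This covers straddles and strangles in the Bachelier model, and also for the price $e^{\sigma X}$ if $0<\sigma<\alpha$. Such rewards are quasi-convex, so Proposition 2.9 (i) applies.

### 3.1 Value, exercise rule and worst case

For $c\in\mathbb R$ let $\lambda_i(c)=\max g_i/h_c$. Since $\log h_c$ is strictly convex, the maximum point $y_i(c)$ is unique. It is the point $y$ at which $q(y-c)$ is a supergradient of $\log g_i$. It follows that $y_1(c)<c<y_2(c)$, that $y_i(c)$ is non-decreasing, and that $y_i(c)-c$ is non-increasing. In particular $y_i$ is continuous, and the envelope theorem gives
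$$(\log\lambda_i)'(c)=q(y_i(c)-c).$$
So $\lambda_1$ is strictly decreasing with $\lambda_1(\infty)=0$, and $\lambda_2$ is strictly increasing with $\lambda_2(-\infty)=0$. As $g_2(c)<\lambda_2(c)$, there are unique numbers $c_0<c_\infty$ with
$$\lambda_1(c_0)=\lambda_2(c_0),\qquad\lambda_1(c_\infty)=g_2(c_\infty).$$
The first equation is the balance condition used in [Chr13] for the problem without crashes.

For $c\in[c_0,c_\infty]$ put
$$H_c=\lambda_1(c)h_c,\qquad y(c)=y_1(c),\qquad p(c)=-q(y(c)-c)>0,$$
and let $z(c)$ be the smallest solution of $g_2=H_c$. By log-concavity, it is the only solution in $(-\infty,y_2(c)]$. We have $z(c_0)=y_2(c_0)$ and $z(c_\infty)=c_\infty$. For $c<c_\infty$ we have $H_c>g_2(c_\infty)$ and hence $z(c)>c_\infty$. The function $z$ is bounded and has a closed graph, so it is continuous. It is strictly decreasing because
$$\partial_c\log H_c(x)=-p(c)-q(x-c)<0\qquad\text{for }x>y(c). \tag{10}$$
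By construction, $H_c\ge g$ on $(-\infty,z(c)]$, with equality at $y(c)$ and $z(c)$. Moreover, $H_{c_0}\ge g$ on $\mathbb R$.

The budget that the market needs to move the minimum point from $c_0$ to $c$ will turn out to be
$$\Gamma(c)=\int_{c_0}^c\Big(1+\frac{p(s)}{q(z(s)-s)}\Big)\,ds.$$

**Lemma 3.1.** $\Gamma$ is a $C^1$ bijection from $[c_0,c_\infty)$ onto $[0,\infty)$ with $\Gamma'>1$.

*Proof.* Only the divergence at $c_\infty$ needs proof. With $d=z(s)-s$, the equation for $z(s)$ reads
$$\log g_2(s+d)-\log g_2(s)-\log h_0(d)=\log\lambda_1(s)-\log g_2(s).$$
As $s\uparrow c_\infty$, we have $d\to0$ and the right side is $O(c_\infty-s)$. The left side is at least a positive multiple of $d$, since $\log g_2$ is concave and strictly increasing and $\log h_0(d)=O(d^2)$. Hence $q(d)=O(c_\infty-s)$, while $p(c_\infty)>0$. ∎

Write $c(b)=\Gamma^{-1}(b)$, let $B_t=b-A_t$ be the remaining budget, and put
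$$\mathcal C=\{(x,b):b\ge0,\ y(c(b))<x<z(c(b))\}.$$

**Theorem 3.2.** Let $g$ be of straddle type.

(i) It holds that
$$v(x,b)=\begin{cases}H_{c(b)}(x),&y(c(b))\le x\le z(c(b)),\\ g(x),&\text{otherwise.}\end{cases}$$

(ii) It is optimal to stop at the first time $t$ at which $(X_{t-},B_{t-})$ or $(X_t,B_t)$ lies outside $\mathcal C$.

(iii) For $y(c(b))\le x\le z(c(b))$, a worst case is given by the drift $\mu-\kappa\operatorname{sgn}(X_t-c(B_t))$ and the continuous scenario $A=\Phi(S)$, where
$$\Phi\big(a+z(c(b-a))\big)=a\qquad\text{for }0\le a\le b,$$
with $\Phi=0$ for smaller and $\Phi=b$ for larger arguments.

*Proof.* The function $w(x,b)=H_{c(b)}(x)$ is $C^{2,1}$ and solves (1) in $x$. With $c=c(b)$, the formula in (10) and the definition of $\Gamma$ give
$$-(\partial_x+\partial_b)\log w(x,b)=p(c)\,\frac{q(z(c)-c)-q(x-c)}{p(c)+q(z(c)-c)}. \tag{11}$$
This is the rate at which a crash changes $\log w$. It is positive for $x<z(c)$ and zero for $x=z(c)$.

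First let $y(c(b))\le x\le z(c(b))$. The map $a\mapsto a+z(c(b-a))$ is continuous and strictly increasing, so $\Phi$ is well defined and continuous. In the scenario of (iii), $X_t\le z(c(B_t))$ as long as $B_t>0$, and $A$ increases only when $X_t=z(c(B_t))$. Thus $w(X_t,B_t)\ge g(X_t)$ at all times. By (11) and Itô's formula, $e^{-rt}w(X_t,B_t)$ is a positive local martingale. So no strategy earns more than $w(x,b)$.

Now let $A$ and $P$ be arbitrary, and let $\tau$ be the rule in (ii). It is almost surely finite, since $X$ is bounded before $\tau$. A crash lowers $X$ and raises $z(c(B))$, so (11) is nonnegative along every crash starting in $\mathcal C$. Itô's formula on $[0,\tau)$ gives
$$w(x,b)\le\mathbb E^P\big(e^{-r\tau}w(X_{\tau-},B_{\tau-})\big).$$
If $(X_{\tau-},B_{\tau-})\notin\mathcal C$, this point lies on one of the two boundary curves, where $w=g$. Otherwise the crash at $\tau$ meets the left boundary at some point $(x',b')$, and
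$$g(X_\tau)\ge g_1(x')=w(x',b')\ge w(X_{\tau-},B_{\tau-}).$$
Hence $\tau$ earns at least $w(x,b)$.

It remains to show that $v(x,b)\le g(x)$ for the other starting points. If $x<y(c(b))$, the supergradients of $\log g_1$ at $x$ lie in $[-p(c(b)),0)$, which is contained in the range of $q$. So $x=y_1(c)$ for some $c<c(b)$. Similarly, if $x>z(c(b))$, then either $x=z(c)$ with $c_0\le c<c(b)$, or $x=y_2(c)$ with $c>c_0$.

If $x$ equals $y(c)$ or $z(c)$ with $c_0\le c<c(b)$, then $v(x,b)\le v(x,\Gamma(c))=g(x)$. In the remaining cases, $\lambda_1(c)h_c$ with $c<c_0$, or $\lambda_2(c)h_c$ with $c>c_0$, dominates $g$ on $\mathbb R$ and touches it at $x$. ∎

Thus the market reflects the price at the upper exercise boundary, and this boundary rises as the budget is used up. Stopping rules that test the state both before and after a jump, as in (ii), are also used in [BD24].

### 3.2 Finitely many crashes

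Let $v_n$ be the value when $A$ is restricted to step processes with at most $n$ jumps. The next result shows that no bounded number of crashes reaches the worst case.

**Proposition 3.3.** Let $g$ be of straddle type, $b>0$ and $(x,b)\in\mathcal C$. There are constants $K_1,K_2>0$ such that
$$\frac{K_1}n\le v_n(x,b)-v(x,b)\le\frac{K_2}n\qquad\text{for all }n\ge1.$$

*Proof.* We have $(x,b')\in\mathcal C$ for all $b'\in[0,b]$. By (10), $\partial_bw(x,\cdot)$ is continuous and negative on $[0,b]$. It therefore suffices to compare $v_n(x,b)$ with $w(x,b')$, where $b-b'$ is of order $1/n$.

*Lower bound.* Let $0<k\le1/(2b)$ and $\chi(\delta)=\delta-k\delta^2$. On $[0,b]$ this function increases and satisfies $\chi(\delta)\ge\delta/2$. The decision maker uses the fictitious budget
$$\tilde B_t=b-kb^2/n-\sum_{s\le t}\chi(\Delta A_s).$$
If the at most $n$ jumps have sum $a\le b$, then $\sum\chi(\Delta A_s)\le a-ka^2/n\le b-kb^2/n$. So $\tilde B\ge0$.

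Let $(x',b')\in\mathcal C$ with $b'\le b$. For $0\le a\le b'$, the point $x'-a$ lies at least $a$ to the left of $z(c(b'-a))$. Since $q'>0$, compactness gives a constant $k_0>0$, independent of $x'$, $b'$ and $a$, such that (11) is at least $k_0a$ at $(x'-a,b'-a)$. We integrate up to $a=\chi(\delta)$ and then use $\partial_x\log w\le\alpha$. For $\delta\le b$ with $\chi(\delta)\le b'$, this gives
$$\log w(x'-\delta,b'-\chi(\delta))-\log w(x',b')\ge k_0\delta^2/8-\alpha k\delta^2.$$
For small $k$ the right side is nonnegative. The proof of Theorem 3.2 (ii), with $\tilde B$ in place of $B$, now yields $v_n(x,b)\ge w(x,b-kb^2/n)$.

*Upper bound.* As $v_n(x,b)\le v(x,0)$, we may assume that $n$ is large. For $b'\in[0,b]$ put $c_j=c(jb'/n)$, so that $c_j-c_{j-1}\le b/n$. We build a chain from $(x,w(x,b'))$. For $j=n,\dots,1$, it follows $H_{c_j}$ up to $z(c_j)$ and then crashes to the increasing branch of $H_{c_{j-1}}$. It ends with the arc $H_{c_0}$.

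To check the $j$th crash and estimate its length, define $\xi(s)>s$ for $s\in[c_{j-1},c_j]$ by $H_s(\xi(s))=H_{c_j}(z(c_j))$. Equivalently,
$$h_0(\xi(s)-s)=h_0(z(c_j)-c_j)\,\lambda_1(c_j)/\lambda_1(s).$$
The function $z(c)-c$ is bounded away from zero on $[c_0,c(b)]$. So $\xi$ is well defined for large $n$, and $\xi(s)=z(c_j)+O(1/n)$ uniformly in $j$ and $b'$. By (10),
$$\xi'(s)=1+\frac{p(s)}{q(\xi(s)-s)}=\Gamma'(s)+O\big(1/n+z(c_{j-1})-z(c_j)\big).$$
In particular $\xi$ increases, so $\xi(s)\le z(c_j)\le z(s)$, and the crash lies above the graph of $g$.

Integrating and summing over $j$ shows that the chain has cost at most $b'+K/n$, with $K$ independent of $b'$ and $n$. We take $b'=b-K/n$. The scenario of Lemma 2.5 has at most $n$ jumps, so $v_n(x,b)\le w(x,b-K/n)$. ∎

### 3.3 Example: American straddle with crashes

Let $g(x)=|x|$, $\mu=\kappa=0$ and $r=1/2$. Then $h_c(x)=\cosh(x-c)$ and $q=\tanh$. With the parameter $t=c-y(c)$ we find
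$$y(c)=-\coth t,\qquad c=t-\coth t,\qquad H_c(x)=\frac{\cosh(x-c)}{\sinh t}.$$

Without crashes, $c_0=0$ and $t=\coth t$. The continuation interval is approximately $(-1.200,\,1.200)$, and $v(0,0)\approx0.663$. Since $v(\cdot,0)$ is minimal at $0$, a single crash at time zero would not harm a holder who starts there.

As $b\to\infty$, $c(b)$ increases to $c_\infty\approx0.448$, which corresponds to $t=\coth(t/2)$. The continuation interval shrinks to approximately $(-1.096,\,0.448)$, and $v(0,b)$ decreases to $c_\infty\cosh c_\infty\approx0.493$. So the threat of crashes makes the holder exercise earlier on both sides. However, no budget reduces her straddle to the value $e^{-1}\approx0.368$ of the put alone.

## References

[AC19] L. H. R. Alvarez E. and S. Christensen. A class of solvable multidimensional stopping problems in the presence of Knightian uncertainty. arXiv:1907.04046, 2019.

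[AY79] J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 90–115, 1979.

[BD24] A. Bovo and T. De Angelis. On the saddle point of a zero-sum stopper vs. singular-controller game. arXiv:2401.17719, 2024.

[Bec37] E. F. Beckenbach. Generalized convex functions. *Bull. Amer. Math. Soc.* 43, 363–371, 1937.

[BL97] M. Beibel and H. R. Lerche. A new look at optimal stopping problems related to mathematical finance. *Statist. Sinica* 7, 93–108, 1997.

[CE02] Z. Chen and L. Epstein. Ambiguity, risk, and asset returns in continuous time. *Econometrica* 70, 1403–1443, 2002.

[Chr13] S. Christensen. Optimal decision under ambiguity for diffusion processes. *Math. Methods Oper. Res.* 77, 207–226, 2013. arXiv:1110.3897.

[CR13] X. Cheng and F. Riedel. Optimal stopping under ambiguity in continuous time. *Math. Financ. Econ.* 7, 29–68, 2013.

[DY69] E. B. Dynkin and A. A. Yushkevich. *Markov Processes: Theorems and Problems*. Plenum Press, 1969.

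[HSZ15] D. Hernández-Hernández, R. S. Simon and M. Zervos. A zero-sum game between a singular stochastic controller and a discretionary stopper. *Ann. Appl. Probab.* 25, 46–80, 2015.

[KM23] T. Kosmala and J. Moriarty. Optimal stopping with nonlinear expectation: geometric and algorithmic solutions. arXiv:2306.17623, 2023.

[KOWZ00] I. Karatzas, D. Ocone, H. Wang and M. Zervos. Finite-fuel singular control with discretionary stopping. *Stochastics Stochastics Rep.* 71, 1–50, 2000.

[KS01] I. Karatzas and W. D. Sudderth. The controller-and-stopper game for a linear diffusion. *Ann. Probab.* 29, 1111–1127, 2001.

[KW02] R. Korn and P. Wilmott. Optimal portfolios under the threat of a crash. *Int. J. Theor. Appl. Finance* 5, 171–187, 2002.

[MR24] J. Moriarty and N. Rodosthenous. The one-shot problem: solution to an open question of finite-fuel singular control with discretionary stopping. arXiv:2411.04301, 2024.
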